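# ONE TRIANGLE INEQUALITY: A SHORT PROOF OF THE TRANSPORT-MARGIN DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transport margin measures how far coupled mass clears a threshold. Anonymous (2026) shows that its moments integrate over thresholds to powers of Wasserstein distances. That proof computes one elementary integral and cites the substantial step, the optimality of the monotone coupling. We give a complete proof in which this step is the triangle inequality on the real line. At a fixed threshold, the contribution of a pair is $\frac12(|a|+|b|-|a-b|)$, where $a$ depends on one endpoint and $b$ on the other. Along the monotone coupling $a$ falls and $b$ rises, so one constant $c$ always lies between them and $|a-b|\le|a-c|+|b-c|$ is an equality. The same lines cover every order $p\ge0$, both directions of crossing, atoms, and infinite moments. No theorem of optimal transport is used.

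## 1 INTRODUCTION

Optimal transport on the line pairs two distributions in increasing order. Anonymous (2026) uses this pairing to score decision-tree splits: a pair separated by a threshold $t$ contributes the $p$-th power of the distance from $t$ to its nearer endpoint, and $\mathcal M_p(t)$ is the mean contribution. We take the main result of that paper to be its Theorem 4, the one theorem named in its list of contributions. It identifies $\int\mathcal M_p(t)\,dt$ with a multiple of $W_{p+1}^{p+1}$.

Table 1 shows the mechanism on four points. The increasing pairing has the smaller area under its margin curve because its curve is nowhere higher.

Table 1: **Same marginals, different margins.** Mean margin ($p=1$) under the two pairings of $\{0,2\}$ with $\{4,6\}$. Each area is a quarter of the mean squared pair length.

| pairing | $t=1$ | $2$ | $3$ | $4$ | $5$ | area |
|---|---|---|---|---|---|---|
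| $(0,4),(2,6)$ | 0.5 | 1 | **1** | 1 | 0.5 | **4** |
| $(0,6),(2,4)$ | 0.5 | 1 | 2 | 1 | 0.5 | 5 |

For any coupling, the area is a fixed multiple of the transport cost. The difficulty is to show that no coupling is cheaper than the monotone one, and for this Anonymous (2026) refers to Villani (2009) and Santambrogio (2015). Existing proofs analyze the support of an optimal plan, uncross pairs and pass to a limit, construct potentials for the full cost, or expand the cost into quadrant probabilities and bound each one (Dall'Aglio, 1956; Cambanis et al., 1976). Appendix A discusses this work and the origins of the devices we borrow.

This note compares couplings at one threshold, where the cost is a combination of three absolute values. The integral over thresholds, which the statement requires anyway, then proves optimality and the decomposition together.

**Contributions.** **(1)** A proof by the triangle inequality that the monotone coupling minimizes the margin at every threshold (Lemma 1). **(2)** A self-contained proof of the decomposition for arbitrary probability measures and all real $p\ge0$ (Theorem 1). **(3)** The radius-capped identity and a formula for $\mathcal M_p(t)$ that involves no coupling, both read off the same proof (Corollaries 1 and 2).

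## 2 TRANSPORT MARGINS FROM THE TRIANGLE INEQUALITY

### 2.1 Couplings and margins

Let $\mu_+,\mu_-$ be Borel probability measures on $\mathbb R$, with distribution functions $F_\pm$ and quantile functions $Q_\pm(u)=\inf\{x:F_\pm(x)\ge u\}$ for $0<u<1$. A *coupling* is a probability measure on $\mathbb R^2$ with marginals $\mu_+$ and $\mu_-$. For $q\ge1$, set
$$W_q^q(\mu_+,\mu_-)=\inf_{\gamma}\int|x-y|^q\,d\gamma\in[0,\infty],$$
where $\gamma$ ranges over couplings. The functions $Q_\pm$ are nondecreasing, and $Q_\pm(u)\le x$ exactly when $u\le F_\pm(x)$. Hence, for $U$ uniform on $(0,1)$, the law $\gamma^\uparrow$ of $(Q_+(U),Q_-(U))$ is a coupling, called the *monotone coupling*.

Fix $p\ge0$. A pair $(x,y)$ *crosses* $t$ if $(x-t)(y-t)<0$. Define
$$k_t(x,y)=\begin{cases}\min(|x-t|,|y-t|)^p&\text{if $(x,y)$ crosses $t$,}\\0&\text{otherwise,}\end{cases}\qquad\mathcal M_p(t)=\int k_t\,d\gamma^\uparrow.$$
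This is the $\mathcal M_p$ of Anonymous (2026), including the convention that $\mathcal M_0$ is the crossing mass.

### 2.2 The decomposition

**Lemma 1** (Optimality at every threshold)**.** *For every $t\in\mathbb R$ and every coupling $\gamma$, $\ \mathcal M_p(t)\le\int k_t\,d\gamma$.*

The lemma rests on one line. With $a$ and $b$ the signed $p$-th powers of $t-x$ and $y-t$, and $c$ any constant,
$$2k_t(x,y)=|a|+|b|-|a-b|\ \ge\ \big(|a|-|a-c|\big)+\big(|b|-|b-c|\big).\tag{1}$$
The mean of the right side does not depend on the coupling, and a suitable $c$ makes (1) an equality along $\gamma^\uparrow$. In Table 1 at $t=3$, the monotone pairs have $(a,b)=(3,1)$ and $(1,3)$, and $c=1$ serves for both.

**Theorem 1** (Decomposition over thresholds; Theorem 4 of Anonymous, 2026)**.** *For all probability measures $\mu_\pm$ on $\mathbb R$ and all real $p\ge0$,*
$$\int_{\mathbb R}\mathcal M_p(t)\,dt=\frac{W_{p+1}^{p+1}(\mu_+,\mu_-)}{2^p(p+1)}\tag{2}$$
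*as an identity in $[0,\infty]$. The cases $p=0$ and $p=1$ read $W_1=\int\mathcal M_0\,dt=\int|F_+-F_-|\,dt$ and $\int\mathcal M_1\,dt=\frac14W_2^2$.*

Appendix B contains the full proofs.

### 2.3 Consequences of the same proof

**Other weights.** Lemma 1 uses the power $s^p$ only through its nonnegativity and monotonicity.

**Corollary 1** (Monotone weights)**.** *Let $w:(0,\infty)\to[0,\infty)$ be nondecreasing, and define $\mathcal M_w$ as $\mathcal M_p$ with $w(s)$ in place of $s^p$. Then*
$$\int_{\mathbb R}\mathcal M_w(t)\,dt=\min_\gamma\int h_w(|x-y|)\,d\gamma,\qquad h_w(d)=2\int_0^{d/2}w(s)\,ds,$$
*and $\gamma^\uparrow$ attains the minimum.*

The weight $w(s)=\min(s,R)$ gives the capped criterion on which Anonymous (2026) splits. Its cost $h_w(d)$ is $d^2/4$ up to $d=2R$ and $Rd-R^2$ beyond.

**Removing the coupling.** Since the bound (1) is attained, it also computes the margin.

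**Corollary 2** (Formula in the marginals)**.** *Let $X\sim\mu_+$ and $Y\sim\mu_-$, and let $Z$ follow the equal mixture of the laws of the signed $p$-th powers of $t-X$ and $Y-t$. Then*
$$\mathcal M_p(t)=\max_{c\in\mathbb R}\ \mathbb E\big(|Z|-|Z-c|\big).$$

When $Z$ is integrable, this is its mean absolute deviation about zero minus its mean absolute deviation about a median.

## 3 COMPARISON WITH EARLIER PROOFS

We compare complete proofs, with cited results counted as part of the argument. The routes in Table 2 all finish with the integral of $k_t$ over $t$, which is Theorem 1 for two point masses, and an application of Tonelli's theorem. They differ in how they obtain optimality.

Table 2: What each route must establish beyond the shared final step.

| route | steps |
|---|---|
| Cyclical monotonicity | An optimal plan exists. Its support is cyclically monotone, hence monotone. Such a plan is $\gamma^\uparrow$. A limit handles $p=0$. |
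| Uncrossing | Uncrossing two pairs does not raise the cost. The swaps terminate for finite supports. A limit handles general measures. |
| Potentials for the full cost | Two potentials are built from the derivative of the cost along the quantile curve. Their sum lies below the cost and meets it on the curve. Integrability is checked on unbounded supports. |
| Quadrant probabilities | The cost has a further integral representation. Two families of quadrant probabilities obey marginal bounds. The coupling $\gamma^\uparrow$ attains them. The order $p=0$ is treated separately. |
| **This note** | The triangle inequality gives (1). A constant lies between a falling and a rising function. |

**The closest competitor.** The quadrant route is the simplest earlier one we know. In its most economical form for this theorem, it starts for $p>0$ from the layer-cake formula
$$\int k_t\,d\gamma=\int_0^\infty p\,r^{p-1}\Big[\gamma(x<t-r,\ y>t+r)+\gamma(y<t-r,\ x>t+r)\Big]dr.$$
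It applies the Fréchet–Hoeffding bound to both terms at every radius, evaluates both under $\gamma^\uparrow$ to check equality, and treats $p=0$ through the bracket at $r=0$.

The proof through (1) removes the integral over radii, the split into two directions, the evaluation of joint probabilities, and the special case. The two arguments are related, since (1) can be recovered by integrating the indicator form of the Fréchet–Hoeffding bound. The saving is that (1) and its equality case can be checked directly.

## 4 LIMITATIONS

Neither identity (2) nor the optimality of the monotone coupling is new, and Lemma 1 also follows from the classical quadrant bounds. Our contribution is the proof. The quadrant route is already short, so the gain over it is smaller than the gain over cyclical monotonicity or uncrossing. We do not treat uniqueness of the optimal coupling or general submodular costs, and (2) needs neither. The other theorems and the experiments of Anonymous (2026) are outside the scope of this note.

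## 5 CONCLUSION

At one threshold, the optimality of monotone transport is the equality case of the triangle inequality. Integrating over thresholds turns this into the Wasserstein decomposition, so the transport theorem that the original proof imports becomes a by-product.

## AI USE STATEMENT

An AI system developed the argument and wrote this note. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix B relies only on Section 2.1 and basic integration theory, including Tonelli's theorem. Table 1 can be checked by hand.

## REFERENCES

Mariem Abdellatif, Peter Kuchling, Barbara Rüdiger, and Irene Ventura. Wasserstein distance in terms of the comonotonicity copula. *arXiv:2410.19914*, 2024.

Anonymous. Beyond impurity: Transport margins for geometry-aware decision trees. Submitted to *ICLR 2027*, 2026.

Stamatis Cambanis, Gordon Simons, and William Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36:285–294, 1976.

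Benjamin Côté and Ruodu Wang. On convex order and supermodular order without finite mean. Manuscript, February 2026.

Giorgio Dall'Aglio. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Annali della Scuola Normale Superiore di Pisa*, 10:35–74, 1956.

Rob Kaas, Jan Dhaene, David Vyncke, Marc Goovaerts, and Michel Denuit. A simple geometric proof that comonotonic risks have the convex-largest sum. *ASTIN Bulletin*, 32, 2002.

Tze Leung Lai and Herbert Robbins. A class of dependent random variables and their maxima. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 42:89–111, 1978.

Gabriel Peyré. Optimal transport for machine learners. *arXiv:2505.06589*, 2025.

Filippo Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Teoriya Veroyatnostei i ee Primeneniya*, 18:824–827, 1973.

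Roberto Vila, Eduardo Nakano, and Chang C. Y. Dorea. Unified formulas for conditional quantities and transportation functionals. *arXiv:2606.06346*, 2026.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A RELATED WORK

**Transport margins.** The definitions, identity (2), its capped version, and the integral (3) below come from Anonymous (2026). For $p=1$, the equality in (1) is the closed form of the three slope changes used in that paper's sweep algorithm.

**Monotone transport.** Optimality for power costs goes back to Dall'Aglio (1956). Vallender (1973) is a standard source for the $W_1$ formula, and Cambanis et al. (1976) treat submodular costs. Santambrogio (2015, Theorem 2.9) argues through cyclical monotonicity, and Peyré (2025) through uncrossing. The recent derivations of the quantile formula by Abdellatif et al. (2024) and Vila et al. (2026) use the Fréchet–Hoeffding bounds and quote earlier comparison theorems. Côté & Wang (2026) extend the associated convex-order bounds to variables without finite mean.

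**Bounds with a free constant.** Bounding a cost below by a function of $x$ plus a function of $y$ is the elementary half of Kantorovich duality (Villani, 2009). Inserting a constant into a pointwise inequality and choosing it to give equality for an extremal coupling is also an established device. Lai & Robbins (1978) use it for maxima, and Kaas et al. (2002) for sums of comonotone variables. The fact that one constant separates a rising and a falling sequence term by term is the usual proof of Proizvolov's identity. The expression $\frac12(|a|+|b|-|a-b|)$ is the Gromov product on the line. What we add is the observation that $k_t$ has this form for every $p$, so that these devices settle all the power costs at once. We know of no earlier proof along this route.

## B PROOFS

**Lemma 1 (optimality at every threshold).** Let $g(s)=\operatorname{sgn}(s)|s|^p$ with $g(0)=0$. This function is nondecreasing for every $p\ge0$. Put $a=g(t-x)$ and $b=g(y-t)$. The pair $(x,y)$ crosses $t$ exactly when $ab>0$, and then $k_t(x,y)=\min(|a|,|b|)$. The number $|a|+|b|-|a-b|$ equals $2\min(|a|,|b|)$ if $ab>0$ and $0$ otherwise. So for every $c\in\mathbb R$ the triangle inequality gives
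$$2k_t(x,y)=|a|+|b|-|a-b|\ \ge\ \big(|a|-|a-c|\big)+\big(|b|-|b-c|\big),$$
with equality when $\min(a,b)\le c\le\max(a,b)$. Each bracket depends on one coordinate and has absolute value at most $|c|$, so the right side has the same finite integral under every coupling. It therefore suffices to find one $c$ that gives equality at all the points $(Q_+(u),Q_-(u))$.

At these points $a_u=g(t-Q_+(u))$ is nonincreasing in $u$, and $b_u=g(Q_-(u)-t)$ is nondecreasing. For all $u,v\in(0,1)$,
$$\min(a_u,b_u)\le\max(a_v,b_v),$$
because $b_u\le b_v$ if $u\le v$, and $a_u\le a_v$ if $u\ge v$. Hence $c=\sup_u\min(a_u,b_u)$ is finite and lies between $a_v$ and $b_v$ for every $v$. □

**Theorem 1 (decomposition over thresholds).** As a function of $t$, $k_t(x,y)$ vanishes outside the interval between $x$ and $y$ and is symmetric about its midpoint. Thus
$$\int_{\mathbb R}k_t(x,y)\,dt=2\int_0^{|x-y|/2}s^p\,ds=\frac{|x-y|^{p+1}}{2^p(p+1)}.\tag{3}$$
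Since $k$ is nonnegative and Borel in $(t,x,y)$, Tonelli's theorem gives, for every coupling $\gamma$,
$$\int_{\mathbb R}\Big(\int k_t\,d\gamma\Big)dt=\frac1{2^p(p+1)}\int|x-y|^{p+1}\,d\gamma.$$
Take the infimum over $\gamma$. By Lemma 1 the left side is smallest at $\gamma^\uparrow$, where it equals $\int\mathcal M_p(t)\,dt$. This proves (2).

For the distribution-function form at $p=0$, let $t$ lie outside the countable set of atoms of $\mu_\pm$. For almost every $u$, the pair $(Q_+(u),Q_-(u))$ crosses $t$ if and only if exactly one of $u\le F_+(t)$ and $u\le F_-(t)$ holds. Hence $\mathcal M_0(t)=|F_+(t)-F_-(t)|$. □

**Corollary 1 (monotone weights).** Repeat the proofs of Lemma 1 and (2) with $g(s)=\operatorname{sgn}(s)\,w(|s|)$ and $g(0)=0$. This $g$ is nondecreasing. For a crossing pair, $ab\ge0$ and $k_t=\min(|a|,|b|)$. For any other pair, $ab\le0$ and $k_t=0$. So (1) still holds, the choice of $c$ is unchanged, and the integral (3) becomes $h_w(|x-y|)$. □

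**Corollary 2 (formula in the marginals).** Integrating (1) against $\gamma^\uparrow$ gives $2\mathcal M_p(t)\ge2\,\mathbb E(|Z|-|Z-c|)$ for every $c$. The constant found in the proof of Lemma 1 gives equality. □
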